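# When Nonsmooth Moments Slow the Rate: A Sharp Threshold for Nonparametric Quantile IV Regression under a One-Sided Link Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a discontinuous residual makes an ill-posed conditional moment model harder to estimate. We consider quantile instrumental variables (IV) regression over a Sobolev ball of smoothness $\gamma>d/2$ on $[0,1]^d$. The population criterion is bounded below by a weak norm of order $a>d/2$, the conditional moments have smoothness $\gamma+a$ in the instrument, and the conditional distribution function of the outcome has $\nu$ bounded derivatives. Under the corresponding conditions, mean IV regression has rate $n^{-\gamma/(2(\gamma+a)+d)}$. We show that this rate is uniformly attainable in the quantile model if and only if $\nu\gamma d\ge(d-\gamma)(\gamma+a)$. Below the threshold we determine the minimax rate up to logarithms. It is polynomially slower, and a penalized minimum distance estimator with a smoothed residual attains it. If the criterion is also bounded above by the weak norm, small sieves recover the mean IV rate. Even then, the unsmoothed estimator with an infinite dimensional sieve and the usual tuning attains that rate if and only if $\gamma(\gamma+a)\ge ad$.

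KEYWORDS: Nonsmooth residuals, quantile instrumental variables, minimax lower bound, penalized sieve minimum distance, moment matching.

JEL Classification: C13, C14, C26.

## 1 Introduction

The nonparametric quantile instrumental variables (NPQIV) model specifies

$$E[1\{Y_1\le h_0(Y_2)\}-\tau\mid X]=0, \tag{1.1}$$

where $Y_2$ is a $d$-dimensional endogenous regressor, $X$ is an instrument and $\tau\in(0,1)$ is known. Its linear counterpart is the mean IV (NPIV) model

$$E[h_0(Y_2)-Y_1\mid X]=0. \tag{1.2}$$

If $h_0$ has smoothness $\gamma$ and the problem is mildly ill-posed of degree $a$, the minimax $L^2$ rate in (1.2) is

$$R_n^*=n^{-\frac{\gamma}{2(\gamma+a)+d}};$$

see Hall and Horowitz (2005) and Chen and Reiss (2011).

For model (1.1), identification is studied by Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007) and Chen, Chernozhukov, Lee and Newey (2014). Horowitz and Lee (2007) obtain upper and lower bounds of the same form as in the linear model. Chen and Pouzo (hereafter CP, 2008) develop penalized sieve minimum distance (SMD) estimation for general nonsmooth residuals. They state the rate $R_n^*$ for both finite and infinite dimensional sieves, so that nonsmoothness appears to cost nothing.

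The journal version, Chen and Pouzo (2012), controls the sample criterion through a bracketing entropy integral for the residuals. For the quantile residual and a Sobolev ball, that integral is finite only if $\gamma>d$. For the mean residual, $\gamma>d/2$ suffices. This paper determines what happens in between.

First, we bound the error of the penalized SMD estimator for every sieve dimension, with or without smoothing of the indicator (Theorem 3.1). Nonsmoothness contributes one extra term. This term adds to the usual variance term instead of multiplying it, so $R_n^*$ survives for part of the range $\gamma\le d$.

Second, we show that no estimator can remove the extra term (Theorem 4.1). We work under a one-sided link condition, meaning that the criterion is bounded below by a weak norm, together with smoothness of the moments in $X$. For $\gamma,a>d/2$ these conditions give the rate $R_n^*$ in model (1.2). In model (1.1), with a conditional distribution function that has $\nu$ bounded derivatives, the minimax rate is, up to logarithms, the larger of $R_n^*$ and

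$$R_{n,\nu}=n^{-\frac{\nu\gamma}{(2\nu-1)\gamma+d}\cdot\frac{\gamma}{\gamma+a}}. \tag{1.3}$$

The lower bound holds even if the law of $(Y_2,X)$ and the linearized operator are known. For $\nu=1$, the ratio of the two exponents can be arbitrarily close to $2/3$.

Third, we show that large sieves incur the extra term in a design whose population moment is exactly linear and satisfies a two-sided link condition (Theorem 5.1). A small sieve attains $R_n^*$ there. If $\gamma>d/2$ and $\gamma(\gamma+a)<ad$, the unsmoothed estimator with an infinite dimensional sieve and CP's tuning does not. This is a counterexample to Corollary 5.3 of the 2008 paper. It does not contradict the journal version.

Several ingredients have precedents.

- The size of empirical processes over large classes of sets is studied by Dudley (1982). Birgé and Massart (1993) show that minimum contrast estimators can be suboptimal over non-Donsker classes. Here the parameter space itself is Donsker, and the loss requires both a nonsmooth residual and ill-posedness.
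- Our chaining argument adapts the truncation of Ossiander (1987).
- Our minimax bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Hiding a bias at fine scales goes back at least to Ritov and Bickel (1990). The additional difficulty here is that the laws drawn from the priors must identify $h_0$ with a uniform link constant.
- Smoothing of quantile estimating equations is studied by Horowitz (1998) and Kaplan and Sun (2017). In their parametric settings the gains are of higher order. Here smoothing changes the rate.

A recent preprint (arXiv:2612.48573) has a quantile-specific term in a lower bound for testing in the NPQIV model. We know of no earlier estimation bound of the form (1.3).

Section 2 defines the estimators and the model classes. Section 3 gives upper bounds, Section 4 gives minimax rates, and Section 5 compares small and large sieves. Section 6 concludes. Appendix A collects standard facts, and the remaining appendices contain the proofs.

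We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the sup norm, $\|g\|_X^2=E[g(X)^2]$, and $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, the tuning parameters or the law within a class. "Wpa1" means with probability approaching one. Throughout,

$$s=\gamma/d>1/2,\qquad \alpha=a/d.$$

## 2 Penalized SMD Estimators and Model Classes

### 2.1 The estimators

Let $\{q_j\}$ be a periodized Daubechies wavelet basis of $L^2([0,1]^d)$, of regularity greater than $\gamma$ and ordered by level, with $q_1=1$. Define

$$\|h\|_t^2=\sum_j j^{2t/d}\langle h,q_j\rangle^2,\qquad \mathcal H=\{h:\|h\|_\gamma\le1\}.$$

Thus $\|\cdot\|_0$ is the $L^2$ norm and $\mathcal H$ is a periodic Sobolev ball. Put $M=\sup_{h\in\mathcal H}\|h\|_\infty\in[1,\infty)$. Let $\Pi_k$ be the projection on $q_1,\dots,q_k$, with $\Pi_\infty$ the identity, and let $\mathcal H_k=\Pi_k\mathcal H$.

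Let $\{p_j\}$ be the tensor cosine basis of $L^2([0,1]^d)$, ordered by frequency. It is orthonormal and uniformly bounded, with $p_1=1$. Write $p^J=(p_1,\dots,p_J)'$.

Let $G$ be the integral of a bounded symmetric kernel on $[-1,1]$ with unit mass and vanishing moments of orders $1,\dots,\nu-1$. For $Z=(Y_1,Y_2,X)$ and $0<b\le1$, set

$$\rho_b(Z,h)=G\Big(\frac{h(Y_2)-Y_1}{b}\Big)-\tau,\qquad \rho_0(Z,h)=1\{Y_1\le h(Y_2)\}-\tau,$$

and $m(x,h)=E[\rho_0(Z,h)\mid X=x]$. The series least squares criterion is

$$\widehat Q(h)=\widehat v(h)'\widehat\Sigma^-\widehat v(h),\quad \widehat v(h)=\frac1n\sum_{i=1}^n p^{J_n}(X_i)\rho_{b_n}(Z_i,h),\quad \widehat\Sigma=\frac1n\sum_{i=1}^np^{J_n}(X_i)p^{J_n}(X_i)'.$$

A *penalized SMD estimator* is any measurable $\widehat h_n\in\mathcal H_{k(n)}$ such that

$$\widehat Q(\widehat h_n)+\lambda_n\|\widehat h_n\|_\gamma^2\le\inf_{h\in\mathcal H_{k(n)}}\big\{\widehat Q(h)+\lambda_n\|h\|_\gamma^2\big\}+n^{-2}. \tag{2.1}$$

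With $b_n=0$ this is CP's estimator. The tolerance $n^{-2}$ is there because the infimum need not be attained.

### 2.2 Model classes

Fix an integer $\nu\ge1$ and a constant $C_0$.

**ASSUMPTION 2.1.** *(i) The data are i.i.d., $Y_2$ and $X$ take values in $[0,1]^d$, and $1/C_0\le f_X\le C_0$; (ii) $h_0\in\mathcal H$ and $m(\cdot,h_0)=0$.*

**ASSUMPTION 2.2.** *The derivatives of $F_{Y_1|Y_2,X}$ in $y_1$ of orders $1,\dots,\nu$ exist and are bounded by $C_0$.*

**ASSUMPTION 2.3.** *For all $h\in\mathcal H$: (i) $\|h-h_0\|_{-a}\le C_0\|m(\cdot,h)\|_X$; (ii) $\inf_\pi\|m(\cdot,h)-\pi'p^J\|_X\le C_0J^{-(\gamma+a)/d}$ for all $J\geq 1$.*

**ASSUMPTION 2.4.** *For all $h\in\mathcal H$, $\|m(\cdot,h)\|_X\le C_0\|h-h_0\|_{-a}$.*

Let $\mathcal P_\nu$ be the class of laws satisfying Assumptions 2.1–2.3. Let $\mathcal P_\nu^+$ be the subclass that also satisfies Assumption 2.4. Define $\mathcal P^{\rm mean}$ in the same way as $\mathcal P_\nu$, but with residual $h(Y_2)-Y_1$ and with $E[Y_1^2|X]\le C_0$ in place of Assumption 2.2.

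Assumption 2.3(i) combines the lower halves of CP's curvature and link conditions (their Assumptions 4.1(ii) and 5.4). We impose it on all of $\mathcal H$, so none of our lower bounds comes from a failure of identification. Assumption 2.3(ii) is their Assumption 3.10(ii) with $r_m=(\gamma+a)/d$. Assumption 2.4 combines the upper halves. Given Assumption 2.3(ii), its only role is to bound the sieve bias, which is zero when $k(n)=\infty$.

### 2.3 A benchmark design

Suppose $a>d/2$. Let $X$ be uniform, and let $Y_2$ have conditional density

$$f(y|x)=1+\kappa\sum_{j\ge2}j^{-\alpha}q_j(y)p_{j+1}(x).$$

The series converges uniformly by (A.1). We fix $\kappa>0$ so small that $1/2\le f\le3/2$. The operator $Th=E[h(Y_2)|X=\cdot]$ satisfies

$$Tq_1=p_1,\qquad Tq_j=\kappa j^{-\alpha}p_{j+1}\quad(j\ge2).$$

Hence $\|Th\|_X\asymp\|h\|_{-a}$, and $p_2$ is orthogonal to the range of $T$.

Choose a distribution function $F_0$ with $F_0(0)=\tau$ whose density $f_0$ equals a constant $c_0>0$ on $[-4M,4M]$ and satisfies $\sqrt{f_0}\in C_c^\infty$. For $h_0\in\mathcal H$, let $P_{h_0}$ be the law under which

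$$Y_1=(Th_0)(X)+\varepsilon,\qquad \varepsilon\sim F_0\text{ independent of }(Y_2,X).$$

Then, for all $h\in\mathcal H$ and $b\in[0,1]$,

$$E[\rho_b(Z,h)|X=\cdot]=c_0T(h-h_0). \tag{2.2}$$

So $P_{h_0}\in\mathcal P_\nu^+$ if $C_0$ is large. In all lower bounds, $C_0$ is assumed to exceed a constant determined by $(\gamma,a,d,\nu,\tau)$ and the bases.

## 3 Convergence Rates

With the convention $0^{-1/s}=\infty$, define

$$K_n=\min\big\{k(n),\ b_n^{-1/s},\ n^{1/(1+s)}\big\},\qquad D_n=\begin{cases}K_n^{1-s},&s<1,\\(\log n)^2,&s\ge1.\end{cases}$$

To interpret $D_n$, note that a function in $\mathcal H$ can have $K$ separate bumps of height about $K^{-s}$. Each bump changes about $nK^{-1-s}$ indicators. Choosing the bumps after seeing the data therefore moves a sample moment by about $K\sqrt{nK^{-1-s}}/n=\sqrt{K^{1-s}/n}$. When $s<1$ this grows with $K$, until the sieve, the bandwidth or the sample size stops it at $K_n$.

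**THEOREM 3.1.** *Let $\gamma>d/2$, $a\ge0$, $J_n^2=o(n)$, $1\le k(n)\le\infty$, $0\le b_n\le1$ and $\lambda_n\ge0$.*

*(1) Uniformly over $\mathcal P_\nu$, $\|\widehat h_n-h_0\|_0=O_P(\delta_n^{\gamma/(\gamma+a)})$, where*

$$\delta_n^2=\frac{J_n+D_n}{n}+J_n^{-2(\gamma+a)/d}+b_n^{2\nu}+\lambda_n+\|m(\cdot,\Pi_{k(n)}h_0)\|_X^2.$$

*(2) For the estimator with residual $h(Y_2)-Y_1$, the same bound holds uniformly over $\mathcal P^{\rm mean}$ with $D_n$ and $b_n$ deleted.*

Put $J_n^*=\lceil n^{d/(2(\gamma+a)+d)}\rceil$. By part (2), the choices $J_n=J_n^*$, $\lambda_n\lesssim J_n^*/n$ and $k(n)=\infty$ give the rate $R_n^*$ over $\mathcal P^{\rm mean}$. The mean model thus has no need of Assumption 2.4.

## 4 Minimax Lower Bounds and Optimal Rates

**THEOREM 4.1.** *Let $\gamma>d/2$ and $a>d/2$.*

*(1) Take $k(n)=\infty$, $J_n=J_n^*$ and $\lambda_n\lesssim J_n^*/n$. Take $b_n=n^{-\gamma/((2\nu-1)\gamma+d)}$, or $b_n=0$ if $\nu=1$ or $\gamma\ge d$. Then, uniformly over $\mathcal P_\nu$,*

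$$\|\widehat h_n-h_0\|_0=O_P\big(\max\{R_n^*,R_{n,\nu}\}\big).$$

*(2) If $C_0$ is large enough, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\widetilde h_n}\ \sup_{P\in\mathcal P_\nu}P\Big(\|\widetilde h_n-h_0\|_0\ge c\max\Big\{R_n^*,\frac{R_{n,\nu}}{(\log n)^{2\nu+2}}\Big\}\Big)\ge c,$$

*where the infimum is over all estimators. The bound remains valid on the subclass in which $(Y_2,X)$ has the benchmark law and the derivative of $m$ at $h_0$ equals $c_0T$.*

Comparing exponents gives an exact threshold, despite the logarithm.

**COROLLARY 4.1.** *Let $\gamma,a>d/2$ and let $C_0$ be large enough. Some estimator attains $R_n^*$ uniformly over $\mathcal P_\nu$ if and only if*

$$\nu\gamma d\ge(d-\gamma)(\gamma+a). \tag{4.1}$$

If $\gamma<d$, then (4.1) fails for large $a$, whatever the value of $\nu$. For example, with three regressors and $\gamma=2$, the quantile model is strictly harder than the mean model exactly when $a>6\nu-2$.

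The proof of part (2) places many thin boxes in the $(y_1,y_2)$ space. When the graph of $h$ crosses a box, it picks up a random contribution to two instrument moments. The first moment can be satisfied only if the graph passes through boxes with the largest possible first contribution. The second contribution of those boxes then determines a low frequency coefficient of $h_0$. Under the two hypotheses this coefficient has opposite signs, but the contributions have the same moments up to order $\log n$.

**Remark 4.1.** For $\nu\ge2$, the laws in the lower bound also satisfy the one-component versions of CP's low-level Conditions 6.6–6.8, with uniform constants. The density has a bounded derivative in $y_1$, and $m(\cdot,h)$ lies in a fixed Sobolev ball of order $\gamma+a$. By (C.2), the derivative $T_h$ of $m$ at any $h\in\mathcal H$ differs from $T_{h_0}=c_0T$ by a uniformly bounded operator of rank at most two. Weyl's inequalities then give singular values of order $j^{-a/d}$ for every $T_h$. So when (4.1) fails, those conditions do not yield $R_n^*$ uniformly for any estimator.

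## 5 Sieves versus Penalization

### 5.1 A lower bound for the estimator

The laws behind Theorem 4.1(2) have an intricate fine structure. The next result shows that the estimator incurs the term $D_n/n$ even when no such structure is present.

**THEOREM 5.1.** *Let $d/2<\gamma<d$ and $a>d/2$. Suppose the deterministic sequences $J_n,k(n),b_n$ satisfy*

$$D_n\ge(\log n)^4\max\{J_n,J_n^*\}. \tag{5.1}$$

*Put $\Delta_n=\sqrt{D_n/n}$. Each of the following bounds holds wpa1, simultaneously for all $\lambda_n\ge1/n$ and all $\widehat h_n$ satisfying (2.1).*

*(1) For a sequence $h_{0n}$ with $\|h_{0n}\|_\gamma=1/2$, under $P_{h_{0n}}$,*

$$\|\widehat h_n-h_{0n}\|_0\ge c\,\Delta_n^{\gamma/(\gamma+a)}.$$

*(2) For the fixed function $h_0=\frac14\sum_{i\ge1}i^{-1}2^{-is}q_{2^i}$, under $P_{h_0}$,*

$$\|\widehat h_n-h_0\|_0\ge c\,\Delta_n^{\gamma/(\gamma+a)}/(\log n)^2.$$

The reason is that fine bumps can reproduce the sample moments of a true component of $h_0$ at a smaller penalty than that component carries. The theorem covers data-driven choices of $\lambda_n\ge1/n$. Its proof also applies if the constraint $\|h\|_\gamma\le1$ is removed from (2.1). It does not cover values of $J_n$ larger than (5.1) allows.

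### 5.2 Admissible sieve dimensions

Under Assumption 2.4, $\|m(\cdot,\Pi_kh_0)\|_X\lesssim k^{-(\gamma+a)/d}$. Theorems 3.1 and 5.1 therefore imply the following.

**COROLLARY 5.1.** *Let $\gamma,a>d/2$ and let $C_0$ be large enough. Take $b_n=0$, $J_n=J_n^*$, $1/n\le\lambda_n\lesssim J_n^*/n$ and $k(n)\ge J_n^*$. The worst-case rate of $\widehat h_n$ over $\mathcal P_\nu^+$ is as follows.*

*(1) If $\gamma(\gamma+a)\ge ad$, the estimator attains $R_n^*$ for every such $k(n)$, including $k(n)=\infty$.*

*(2) If $\gamma(\gamma+a)<ad$, it attains $R_n^*$ when $k(n)\lesssim(J_n^*)^{d/(d-\gamma)}$. When $k(n)\ge(J_n^*\log^4n)^{d/(d-\gamma)}$, its exact rate is the strictly slower*

$$\Big(\frac{\min\{k(n),\,n^{d/(\gamma+d)}\}^{1-\gamma/d}}{n}\Big)^{\frac{\gamma}{2(\gamma+a)}}.$$

*For $k(n)=\infty$ this equals $R_{n,1}=n^{-\gamma^2/((\gamma+d)(\gamma+a))}$.*

**Remark 5.1.** Suppose $\gamma(\gamma+a)<ad$, and take $k(n)=\infty$, $b_n=0$, $J_n=J_n^*$ and $\lambda_n=J_n^*/n$. By (2.2) and Theorem 3.1, the fixed law in Theorem 5.1(2) satisfies the hypotheses of Corollary 5.3 of CP (2008). The error is nevertheless polynomially larger than $R_n^*$. The step that fails is their Lemma B.3, which bounds a supremum over the sieve by a supremum of expectations. Lemma B.1 below replaces it in the present setting.

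**Remark 5.2.** If $\gamma(\gamma+a)<ad$ and $\nu\ge2$, then $\max\{R_n^*,R_{n,\nu}\}$ is polynomially smaller than $R_{n,1}$. With an infinite dimensional sieve, smoothing the indicator therefore strictly improves the exponent.

## 6 Conclusion

For $\gamma,a>d/2$ and under a one-sided link condition, quantile and mean IV regression have the same minimax rate exactly when (4.1) holds. A two-sided link condition restores the mean IV rate for small sieves. With the usual tuning, it does so for the unsmoothed infinite dimensional estimator exactly when $\gamma(\gamma+a)\ge ad$. We have not determined the logarithmic factor in the minimax rate below the threshold. We also do not treat $\gamma\le d/2$ or adaptation to unknown $(\gamma,a,\nu)$.

## A Wavelet Sieves and Probability Inequalities

Level $l$ of the basis consists of the indices $2^{ld}<j\le2^{(l+1)d}$. Compact support gives

$$\sum_{j\in\text{level }l}|q_j(y)|\lesssim2^{ld/2}. \tag{A.1}$$

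Fix a cube in $[0,1]^d$. For large $K$, consider the last complete level with indices at most $K$. It contains $K'\asymp K$ translates of one wavelet, supported in disjoint subcubes $I_\ell$ of volume $\asymp1/K$. Rescale them to have sup norm one, and call the results $\psi_1,\dots,\psi_{K'}$ the *bumps at resolution $K$*. For fixed $t\in\mathbb R$ and $r>0$, scaling gives

$$\int(\psi_\ell)_+^r\asymp K^{-1},\qquad \Big\|\sum_\ell\sigma_\ell\psi_\ell\Big\|_t^2\asymp K^{2t/d-1}\sum_\ell\sigma_\ell^2. \tag{A.2}$$

Since $\gamma>d/2$, the sup norm covering numbers satisfy $\log N(\epsilon,\mathcal H)\lesssim\epsilon^{-1/s}$ (Birman and Solomjak, 1967). Covering $\mathcal H_k$ first at radius $k^{-s}$ and then using the volume bound in dimension $k$ gives

$$\log N(\epsilon,\mathcal H_k)\lesssim\min\big\{\epsilon^{-1/s},\ k[1+\log_+(k^{-s}/\epsilon)]\big\}. \tag{A.3}$$

We use the following standard facts, in which $e_i$ are independent random signs. For (i)–(iv) see Boucheron, Lugosi and Massart (2013) and Ledoux and Talagrand (1991). For (v) see Barbour and Hall (1984).

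(i) *Bernstein.* A sum $S$ of independent centered variables bounded by $B$, with total variance at most $V$, satisfies $P(|S|>t)\le2\exp\{-ct^2/(V+Bt)\}$. The maximum modulus of $N$ such sums has mean $\lesssim\sqrt{V\log 2N}+B\log2N$.

(ii) *Bounded differences.* If changing the $i$th of several independent arguments changes a function by at most $c_i$, then the centered function is sub-Gaussian with variance proxy $\sum c_i^2/4$.

(iii) *Symmetrization and contraction.* The expected supremum of a centered sum of independent processes is at most twice that of the sum with random signs. In particular, by contraction, independent random vectors $V_\ell$ satisfy

$$E\sup_{|\theta|\le1}\Big|\sum_\ell\{(\theta'V_\ell)_+-E(\theta'V_\ell)_+\}\Big|\le4\Big(\sum_\ell E|V_\ell|^2\Big)^{1/2}.$$

(iv) *Khintchine.* $E|\sum e_ia_i|\ge c(\sum a_i^2)^{1/2}$.

(v) *Poisson approximation.* The total variation distance between Binomial$(n,\pi)$ and Poisson$(n\pi)$ is at most $\pi$.

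All suprema below are taken over compact metric spaces and involve jointly Borel functions, so they are universally measurable.

## B Convergence Rates

**LEMMA B.1.** *Let $\varrho(Z,h)$ be uniformly bounded on $\mathcal H$. Suppose that for each $h\in\mathcal H$ and $0<\epsilon\le3M$ there is an envelope $W_\epsilon(Z,h)$ for $|\varrho(Z,h')-\varrho(Z,h)|$ over $h'\in\mathcal H$ with $\|h'-h\|_\infty\le\epsilon$, such that*

$$W_\epsilon\lesssim\frac{\epsilon}{\epsilon+b_n},\qquad E[W_\epsilon|X]\lesssim\epsilon.$$

*If Assumption 2.1(i) holds and $J_n^2\le n$, then*

$$E\sup_{h\in\mathcal H_{k(n)}}\Big|\frac1n\sum_ip^{J_n}(X_i)\varrho(Z_i,h)-E[p^{J_n}(X)\varrho(Z,h)]\Big|\lesssim\sqrt{\frac{J_n+D_n}{n}}.$$

PROOF OF LEMMA B.1: We drop the subscript $n$ and write $\varrho_i(h)=\varrho(Z_i,h)$.

*Step 1: fixed weights.* Condition on $X_1,\dots,X_n$. For $w\in\mathbb R^n$ with $\sum w_i^2\le n$, put

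$$S(w)=\sup_{h\in\mathcal H_k}\Big|\sum_ie_iw_i\varrho_i(h)\Big|.$$

We claim that $E\,S(w)\lesssim\sqrt{nD}$.

Let $\epsilon_l=M2^{-l}$, and let $\mathcal N_l\subset\mathcal H_k$ be a minimal $\epsilon_l$-net in sup norm, with $\mathcal N_0=\{0\}$. Write $h^{(l)}$ for a nearest point to $h$ in $\mathcal N_l$. By (A.3), for $l\ge1$,

$$\log(2|\mathcal N_l||\mathcal N_{l-1}|)\le H_l:=C\min\{2^{l/s},\ k[1+(l-s\log_2k)_+]\}.$$

Define

$$v_l=\frac{\epsilon_l}{\epsilon_l+b},\qquad \Gamma_l=\sqrt{n\epsilon_lv_lH_l},\qquad A_l=\sqrt{n(\epsilon_l+b)/H_l}.$$

The sequence $A_l$ is nonincreasing, and $A_lv_lH_l=n\epsilon_l/A_l=\Gamma_l$.

Fix $L\geq1$. Let $l(i)$ be the largest $l\in\{1,\dots,L\}$ with $|w_i|\le A_l$, or zero if there is none. Decompose

$$\varrho_i(h)=\varrho_i(0)+\sum_{l=1}^{l(i)}\{\varrho_i(h^{(l)})-\varrho_i(h^{(l-1)})\}+\{\varrho_i(h)-\varrho_i(h^{(l(i))})\}.$$

The first term contributes $O(\sqrt n)$ to $E\,S(w)$. At link $l$, the weighted summands are bounded by $CA_lv_l$ and have total variance at most $Cn\epsilon_lv_l$. By fact (i), that link contributes $O(\Gamma_l)$.

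The last term contributes at most

$$\sum_{l=0}^LE\max_{g\in\mathcal N_l}\sum_{i:\,l(i)=l}|w_i|W_{\epsilon_l}(Z_i,g).$$

For $l\ge1$, replacing each inner sum by its mean costs $O(\Gamma_l)$, again by fact (i). For $l=0$ there is only one $g$, so it costs nothing. If $l(i)=l<L$, then $|w_i|>A_{l+1}$, and hence the mean is at most $C\epsilon_ln/A_{l+1}\lesssim\Gamma_{l+1}$. For $l=L$ the mean is at most $Cn\epsilon_L$. Therefore

$$E\,S(w)\lesssim\sqrt n+\sum_{l=1}^L\Gamma_l+n\epsilon_L. \tag{B.1}$$

We always have $\Gamma_l^2\lesssim n2^{l(1/s-1)}$. If $s\ge1$, the choice $L=\lceil\log_2n\rceil$ proves the claim. If $s<1$, the terms with $2^l\lesssim K^s$ sum to $O(\sqrt{nK^{1-s}})$, and three cases remain.

- If $K=n^{1/(1+s)}$, take $2^L\asymp K^s$. Then $n\epsilon_L\asymp\sqrt{nK^{1-s}}$.
- If $K=k$, then $\Gamma_l^2\lesssim nK^{1-s}(1+r)2^{-r}$ for $r=l-s\log_2K\geq0$. Let $L\to\infty$.
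- If $K=b^{-1/s}$, then $\Gamma_l^2\le n\epsilon_l^2H_l/b\lesssim nK^{1-s}2^{-r(2-1/s)}$ for the same $r$. Since $s>1/2$, we may again let $L\to\infty$.

This proves the claim.

*Step 2: all directions.* Let $\widehat\mu$ be the largest eigenvalue of $\widehat\Sigma$. Let $\Theta$ be a $1/2$-net of the unit sphere in $\mathbb R^J$ with $|\Theta|\le5^J$, and put $w_i^\theta=\theta'p^J(X_i)/\sqrt{\widehat\mu}$. By symmetrization, the quantity in the lemma is at most

$$\frac4nE\Big[\sqrt{\widehat\mu}\,\max_{\theta\in\Theta}S(w^\theta)\Big].$$

Given the $X_i$, changing $(e_i,Y_{1i},Y_{2i})$ changes $S(w^\theta)$ by at most $C|w_i^\theta|$. By fact (ii) and Step 1, the conditional mean of the maximum is $O(\sqrt{nD}+\sqrt{nJ})$. Finally, $E\|\widehat\Sigma-E\widehat\Sigma\|_F^2\lesssim J^2/n$ in Frobenius norm, so $E\widehat\mu\lesssim1$. *Q.E.D.*

PROOF OF THEOREM 3.1: (1) The residual $\rho_b$ satisfies the hypothesis of Lemma B.1 with

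$$W_\epsilon=C\frac{\epsilon}{\epsilon+b}1\{|Y_1-h(Y_2)|\le\epsilon+b\}.$$

Taylor's formula gives $|E[\rho_b(Z,h)|X]-m(X,h)|\lesssim b^\nu$. Writing $v(h)=E[p^J(X)m(X,h)]$, we obtain

$$\sup_{h\in\mathcal H_k}|\widehat v(h)-v(h)|=O_P\big(\sqrt{(J+D)/n}+b^\nu\big).$$

Since $J^2=o(n)$, wpa1 the eigenvalues of $\widehat\Sigma$ are bounded and bounded away from zero. On that event $\widehat Q\asymp|\widehat v|^2$. Comparing $\widehat h$ with $\Pi_kh_0$ in (2.1) then yields $|v(\widehat h)|=O_P(\delta_n)$.

Now $|v(h)|$ is comparable to the norm of the $L^2(f_X)$ projection of $m(\cdot,h)$ on $p^J$. So Assumption 2.3(ii) gives $\|m(\cdot,\widehat h)\|_X=O_P(\delta_n)$, and Assumption 2.3(i) gives $\|\widehat h-h_0\|_{-a}=O_P(\delta_n)$. The result follows from Hölder's inequality,

$$\|g\|_0\le\|g\|_{-a}^{\gamma/(\gamma+a)}\|g\|_\gamma^{a/(\gamma+a)}.$$

(2) Apply Lemma B.1 to $\varrho=h(Y_2)$ with $b=1$ and $W_\epsilon=\epsilon$. Here $\Gamma_l^2\lesssim n2^{-l(2-1/s)}$, so (B.1) with $L\to\infty$ gives the lemma with $D$ replaced by one. The centered average of $p^J(X_i)Y_{1i}$ is $O_P(\sqrt{J/n})$. The rest of the argument is unchanged. *Q.E.D.*

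## C Minimax Rates

PROOF OF THEOREM 4.1: Part (1) follows by substitution in Theorem 3.1. For $s<1$, the stated bandwidths give $D_n/n=n^{-2\nu s/((2\nu-1)s+1)}\ge b_n^{2\nu}$. For $s\ge1$, both $D_n/n$ and $b_n^{2\nu}$ are $O(J_n^*/n)$. We turn to part (2).

*Step 0: the classical term.* Since $\sqrt{f_0}\in C_c^\infty$,

$$\int\big(\sqrt{f_0(y-r)}-\sqrt{f_0(y-r')}\big)^2dy\lesssim(r-r')^2. \tag{C.1}$$

Take $J=J_n^*$ and $h_\sigma=cJ^{-s-1/2}\sum_{J<j\le2J}\sigma_jq_j$ with $\sigma_j=\pm1$. For small $c$ these functions lie in $\mathcal H$. By (C.1), laws $P_{h_\sigma}$ that differ in one sign have squared Hellinger distance at most $Cc^2/n$. For small $c$, Assouad's lemma shows that any estimator gets a fixed positive fraction of the signs wrong in expectation, averaged over $\sigma$. It therefore gets a fixed fraction wrong with probability bounded away from zero. On that event its error is at least of order $J^{-s}\asymp R_n^*$.

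This proves part (2) when (4.1) holds. From now on suppose that

$$\nu s<(1-s)(s+\alpha).$$

*Step 1: the marks.* Let $L=\lceil\log n\rceil$. Draw $\iota$ uniformly from $\{0,\dots,2L-1\}$, and set

$$t=\cos(\pi\iota/L),\qquad\omega=(-1)^\iota.$$

The mark $(t,\omega)$ has three properties.

(a) It equals $(1,1)$, which we call a *peak*, with probability $1/(2L)$.

(b) $1-\omega\le L^2(1-t)$. Indeed, $1-t\ge2\sin^2(\pi/(2L))\ge2/L^2$ when $\iota\ne0$.

(c) $E[t^r\omega]=0$ for $0\le r<L$. Indeed, on the cyclic group of order $2L$, $t^r$ is a combination of characters of frequency at most $r$ in absolute value, while $\omega$ is the character of frequency $L$.

*Step 2: the laws.* Let $K=n^{1/((2\nu-1)s+1)}$, and take bumps $\psi_\ell$ at resolution $K$ inside $[0,1/2]^d$. Put $N=4L^2$ and $\epsilon=cK^{-s}/N$ with $c$ small. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. For $1\le i\le N$ and a small constant $\eta>0$, define

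$$\Xi_{\ell i}(y_1,y)=\eta\,\epsilon^\nu\psi_\ell(y)^{\nu+1}\varphi\Big(\frac{y_1}{\epsilon\psi_\ell(y)}-i\Big)\quad\text{if }\psi_\ell(y)>0,$$

and $\Xi_{\ell i}=0$ otherwise. This function vanishes outside the *box*

$$B_{\ell i}=\{(y_1,y):\psi_\ell(y)>0,\ |y_1-i\epsilon\psi_\ell(y)|<\epsilon\psi_\ell(y)/2\}.$$

The boxes are disjoint, and each has volume $O(\epsilon/K)$. For $r\le\nu$, the $r$th derivative of $\Xi_{\ell i}$ in $y_1$ is continuous and bounded by $C\eta\epsilon^{\nu-r}$. Put

$$\Omega(y)=\eta\epsilon^\nu\sum_\ell\psi_\ell(y)_+^{\nu+1},\qquad\bar\Phi=\int\Omega\asymp\epsilon^\nu.$$

Choose a wavelet $q_j$ supported in $[1/2,1]^d$ such that $j^{-s-\alpha}\asymp L^{-2}\bar\Phi$ and

$$g=\frac{L^{-2}\bar\Phi}{c_0\kappa j^{-\alpha}}\,q_j\quad\text{satisfies}\quad\|g\|_\gamma\le\tfrac12.$$

Then $c_0Tg=L^{-2}\bar\Phi\,p_{j+1}$, and

$$\|g\|_0\asymp j^{-s}\asymp\big(K^{-\nu s}L^{-2\nu-2}\big)^{s/(s+\alpha)}\gtrsim R_{n,\nu}(\log n)^{-2\nu-2}.$$

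Give the boxes independent marks $(t_{\ell i},\omega_{\ell i})$. Let $i_\ell$ be the first $i$ for which $B_{\ell i}$ has a peak, or zero if there is none. By (a), all $i_\ell$ are positive with probability at least $1-K'e^{-2L}\to1$. Call such marks *good*. Put $u=\epsilon\sum_\ell i_\ell\psi_\ell$. By (A.2), for small $c$,

$$\|u\|_\gamma\le\tfrac12,\qquad\|Tu\|_X\lesssim K^{-s-\alpha}.$$

For $\sigma=\pm1$, let $(Y_2,X)$ have the benchmark law, put $r=Tu+c_0^{-1}\bar\Phi p_2$, and set

$$F_{Y_1|Y_2,X}(y_1|y,x)=F_0(y_1-r(x))+\frac1{f(y|x)}\sum_{\ell,i}\Xi_{\ell i}(y_1,y)\big\{t_{\ell i}p_2(x)+\sigma L^{-2}\omega_{\ell i}p_{j+1}(x)\big\}.$$

On the boxes, the first term has derivative $c_0$ in $y_1$. For small $\eta$ the sum is therefore a distribution function, and Assumption 2.2 holds.

*Step 3: good marks give laws in $\mathcal P_\nu$.* Put $h_0=u-\sigma g\in\mathcal H$, and define

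$$\Phi_1(h)=\int\sum_{\ell,i}t_{\ell i}\Xi_{\ell i}(h(y),y)\,dy,\qquad\Phi_2(h)=\int\sum_{\ell,i}\omega_{\ell i}\Xi_{\ell i}(h(y),y)\,dy.$$

Integrating the distribution function against $f(y|x)$ gives, for $h\in\mathcal H$,

$$m(\cdot,h)=c_0T(h-h_0)-\{\bar\Phi-\Phi_1(h)\}p_2-\sigma L^{-2}\{\bar\Phi-\Phi_2(h)\}p_{j+1}. \tag{C.2}$$

Wherever $\Omega>0$, the graph of $h_0$ runs through the center of a peak box. Hence $\Phi_1(h_0)=\Phi_2(h_0)=\bar\Phi$ and $m(\cdot,h_0)=0$. Since $\varphi'(0)=0$, the derivative of $m$ at $h_0$ is $c_0T$.

Now take any $h\in\mathcal H$. At each $y$, the integrands of $\bar\Phi-\Phi_1(h)$ and $\bar\Phi-\Phi_2(h)$ are $\Omega(y)(1-tv)$ and $\Omega(y)(1-\omega v)$, for some mark $(t,\omega)$ and some $v\in[0,1]$. By (b),

$$0\le1-\omega v=(1-v)+v(1-\omega)\le L^2(1-tv).$$

Moreover, $p_2$ is orthogonal to the other two terms of (C.2). Therefore

$$0\le L^{-2}\{\bar\Phi-\Phi_2(h)\}\le\bar\Phi-\Phi_1(h)\le\|m(\cdot,h)\|_X.$$

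It follows that $c_0\|T(h-h_0)\|_X\le3\|m(\cdot,h)\|_X$, which is Assumption 2.3(i).

For Assumption 2.3(ii), the first term of (C.2) has approximation error $O(J^{-s-\alpha})$. The second is bounded and matters only for $J=1$. The third matters only for $J\le j$, and its norm is at most $2L^{-2}\bar\Phi\lesssim j^{-s-\alpha}$. So the law belongs to $\mathcal P_\nu$.

*Step 4: the two mixtures are indistinguishable.* First delete $Tu$ from $r$. This leaves the density on the boxes unchanged. By (C.1), it changes the law of the sample by at most $C\sqrt nK^{-s-\alpha}$ in total variation. Since $s>1/2$, our standing inequality gives $2\nu s<s+\alpha$, and hence

$$(2\nu-1)s+1<\alpha+1<2(s+\alpha).$$

The change therefore tends to zero.

Let $P^\circ$ be the law with $Tu$ deleted and with no perturbation on the boxes. It depends on neither $\sigma$ nor the marks. Relative to $P^\circ$, the modified law has density one off the boxes. On a box $B$ it has density

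$$1+t_B\phi_B+\sigma\omega_B\chi_B,$$

where $\phi_B$ and $\chi_B$ are fixed functions with mean zero under $P^\circ(\cdot|B)$ and $|\phi_B|+|\chi_B|\le\zeta:=C\epsilon^{\nu-1}$.

The allocation of observations to boxes thus has the same law for all marks and both signs. Condition on this allocation. After averaging over the marks, different boxes are independent. If $B$ contains the observations $Z_1,\dots,Z_{n_B}$, their mixture density is

$$\sum_{S\subset\{1,\dots,n_B\}}E_{t,\omega}\prod_{i\in S}\{t\phi_B(Z_i)+\sigma\omega\chi_B(Z_i)\}.$$

The sign $\sigma$ enters only through odd powers of $\omega$. By (c), the terms with $|S|\le L$ therefore do not depend on $\sigma$. Terms with different $S$ are orthogonal, and each is bounded by $\zeta^{|S|}$. The total variation distance between the two signs on this box is thus at most

$$\Big(\sum_{r>L}\binom{n_B}{r}\zeta^{2r}\Big)^{1/2}.$$

We have $E\binom{n_B}r\le(nP^\circ(B))^r/r!$ and $nP^\circ(B)\zeta^2\lesssim n\epsilon^{2\nu-1}/K\lesssim1$. Summing over boxes and using Jensen's inequality, the distance between the two mixtures is at most

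$$K'N\Big(\sum_{r>L}C^r/r!\Big)^{1/2}.$$

This tends to zero, because the last factor decreases faster than any power of $n$.

*Step 5: conclusion.* Since $u$ and $q_j$ have disjoint supports, $\langle h_0,q_j\rangle=-\sigma\|g\|_0$. An estimate with error less than $\|g\|_0$ therefore determines $\sigma$. By Step 4, every test of $\sigma$ errs with probability at least $1/2-o(1)$ under one of the two mixtures. The marks are good wpa1, so Step 3 gives a law in $\mathcal P_\nu$ at which the error is at least $\|g\|_0$ with probability at least $1/2-o(1)$. *Q.E.D.*

## D Large Sieves

We drop the subscript $n$ from $J,J^*,K,k,b,\Delta$. Condition (5.1) and $s>1/2$ imply that $K\ge(J^*)^2$ and $J\le K^{1-s}\le n^{1/3}$.

**LEMMA D.1.** *Under the conditions of Theorem 5.1 there is $c_1>0$ with the following property. Let $h_0,h_1,\eta$ be deterministic sequences such that $\|h_0\|_\gamma,\|h_1\|_\gamma\le1/2$, $h_1\in\mathcal H_{J^*}$, $1/\log n\lesssim\eta\le1/2$, and*

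$$\|T(h_1-h_0)\|_\infty\le c_1\eta\Delta.$$

*Then, wpa1 under $P_{h_0}$, every $\widehat h$ satisfying (2.1) for some $\lambda_n\ge1/n$ has*

$$\|\widehat h\|_\gamma^2\le\|h_1\|_\gamma^2+3\eta^2.$$

PROOF OF LEMMA D.1: We add bumps to $h_1$ so as to cancel its sample moments almost exactly.

*Step 1: the available corrections.* Take bumps $\psi_\ell$ at resolution $K$, and put $A=c\eta K^{-s}$. For $\sigma\in\{0,1\}^{K'}$ let $u_\sigma=A\sum_\ell\sigma_\ell\psi_\ell$. For small $c$ we have $\|u_\sigma\|_\gamma\le\eta$. The wavelet indices of $u_\sigma$ lie between $J^*$ and $k$, so

$$h_1+u_\sigma\in\mathcal H_k,\qquad\|h_1+u_\sigma\|_\gamma^2\le\|h_1\|_\gamma^2+\eta^2. \tag{D.1}$$

Put $\zeta_\ell(Z)=\rho_b(Z,h_1+A\psi_\ell)-\rho_b(Z,h_1)$ and $V_\ell=n^{-1}\sum_ip^J(X_i)\zeta_\ell(Z_i)$. Because the bumps have disjoint supports,

$$\widehat v(h_1+u_\sigma)=\widehat v(h_1)+\sum_\ell\sigma_\ell V_\ell.$$

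Since $b\le K^{-s}$, the function $\zeta_\ell$ vanishes outside

$$B_\ell=\{Y_2\in I_\ell,\ |Y_1-h_1(Y_2)|\le2K^{-s}\}.$$

On $B_\ell$ the joint density of $Z$ lies between $c_0/2$ and $3c_0/2$. Thus $P(B_\ell)\asymp K^{-1-s}$ and $\Lambda_\ell:=nP(B_\ell)\gtrsim1$.

The union of the $B_\ell$ has probability $O(K^{-s})\to0$. By fact (v), to prove that an event involving only the $V_\ell$ holds wpa1, we may replace the observations in this union by a Poisson process with the same intensity. We do so in the rest of this step and in Step 2. The $V_\ell$ are then independent.

By (2.2) and (A.2), both $\sum|EV_\ell|^2$ and $|\sum EV_\ell|^2$ are $O(K^{-2(s+\alpha)})$. Also $\sum E|V_\ell-EV_\ell|^2\lesssim JK^{-s}/n\le K^{1-2s}/n$. Using $K\ge(J^*)^2$ and $s>1/2$, we find $\epsilon_0>0$ such that

$$\sum_\ell E|V_\ell|^2+\Big|\sum_\ell EV_\ell\Big|^2\lesssim n^{-1-\epsilon_0}. \tag{D.2}$$

*Step 2: the corrections reach every direction.* The convex set $\mathcal Z=\{\sum\sigma_\ell V_\ell:\sigma\in[0,1]^{K'}\}$ has support function $\sum_\ell(\theta'V_\ell)_+$. For $\theta\in\mathbb R^J$ write $w=\theta'p^J$. We have $|\theta|^2\le\|w\|_\infty\|w\|_{L^1}$ and $\|w\|_\infty\lesssim\sqrt J|\theta|$. Hence, by (5.1),

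$$\eta\Delta\|w\|_{L^1}\gtrsim n^{-1/2}|\theta|. \tag{D.3}$$

Since $\int\zeta_\ell\,dy_1=A\psi_\ell(y_2)$, the lower bound on the density gives

$$E\big[|\zeta_\ell w(X)|\,\big|\,B_\ell\big]\gtrsim\eta\|w\|_{L^1}.$$

The difference between $n\theta'V_\ell$ and an independent copy has the law of $\sum_{i\le N}e_i\xi_i$. Here $N$ is Poisson$(2\Lambda_\ell)$, and the $\xi_i$ are independent copies of $\zeta_\ell w(X)$ given $B_\ell$. Fact (iv) and the Cauchy–Schwarz inequality yield

$$2nE|\theta'V_\ell|\gtrsim E\Big(\sum_{i\le N}\xi_i^2\Big)^{1/2}\ge E\sqrt N\;E|\xi_1|\gtrsim\sqrt{\Lambda_\ell}\,\eta\|w\|_{L^1}.$$

Summing over $\ell$ gives $\sum E|\theta'V_\ell|\ge8c_2\eta\Delta\|w\|_{L^1}$ for some $c_2>0$. Now use $x_+=(|x|+x)/2$, fact (iii), (D.2) and (D.3). We obtain that, wpa1,

$$\sum_\ell(\theta'V_\ell)_+\ge3c_2\eta\Delta\|w\|_{L^1}\ \text{ for all }\theta,\qquad\sum_\ell|V_\ell|^2\le n^{-1-\epsilon_0/2}. \tag{D.4}$$

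*Step 3: the target lies in $\mathcal Z$.* Return to the original sample. Let $e(x)=p^J(x)'\{\widehat v(h_1)-E\widehat v(h_1)\}$, so that

$$\theta'\widehat v(h_1)=\int w\,\{c_0T(h_1-h_0)+e\}.$$

For each $x$, $e(x)$ is an average of centered variables whose size and variance are both $O(J)$. Put $t=c_2\eta\Delta$. By fact (i) and (5.1),

$$P(|e(x)|>t)\le2\exp(-cnt^2/J)\le2\exp(-c\log^2n).$$

Since $|e|\lesssim J$, it follows that $\int e^21\{|e|>t\}=o_P(1/n)$. Take $c_1=c_2/c_0$. Then, by (D.3), wpa1 and for all $\theta$,

$$|\theta'\widehat v(h_1)|\le2c_2\eta\Delta\|w\|_{L^1}+o_P(n^{-1/2})|\theta|\le3c_2\eta\Delta\|w\|_{L^1}.$$

Together with (D.4) and the separation theorem, this shows that $-\widehat v(h_1)\in\mathcal Z$.

*Step 4: rounding.* Write $-\widehat v(h_1)=\sum\bar\sigma_\ell V_\ell$ with $\bar\sigma_\ell\in[0,1]$. For independent Bernoulli$(\bar\sigma_\ell)$ variables $\sigma_\ell$, the mean of $|\widehat v(h_1+u_\sigma)|^2$ given the data is at most $\sum|V_\ell|^2$. Since $\widehat Q\asymp|\widehat v|^2$ wpa1, (D.4) shows that some $\sigma$ has $\widehat Q(h_1+u_\sigma)\le\eta^2/n$. This $\sigma$ does not depend on $\lambda_n$. By (2.1) and (D.1),

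$$\|\widehat h\|_\gamma^2\le\|h_1\|_\gamma^2+\eta^2+\frac{\eta^2/n+n^{-2}}{\lambda_n}\le\|h_1\|_\gamma^2+3\eta^2.$$

*Q.E.D.*

PROOF OF THEOREM 5.1: (1) Take $h_{0n}=\frac12j^{-s}q_j$ with $j=\lceil C\Delta^{-1/(s+\alpha)}\rceil$. Since $\|Th_{0n}\|_\infty\lesssim j^{-s-\alpha}$, Lemma D.1 applies for large $C$ with $h_1=0$ and $\eta=1/8$. It gives $\|\widehat h\|_\gamma\le1/4$. Hence

$$\|\widehat h-h_{0n}\|_0\ge|\langle\widehat h-h_{0n},q_j\rangle|\ge j^{-s}/4\asymp\Delta^{s/(s+\alpha)}.$$

(2) Here $\|h_0\|_\gamma<1/2$. Let $I$ be the least integer with $2^{-I(s+\alpha)}\le c\Delta$, for a small constant $c$. Then $I\asymp\log n$, and (5.1) gives $2^I=o(J^*)$. Put

$$h_1=\Pi_{2^{I-1}}h_0,\qquad h_2=\Pi_{2^I}h_0,\qquad\eta=1/(8I).$$

We have $\|T(h_1-h_0)\|_\infty\lesssim I^{-1}2^{-I(s+\alpha)}$, so Lemma D.1 applies for small $c$. Since $\|h_2\|_\gamma^2=\|h_1\|_\gamma^2+4\eta^2$, it gives $\|\widehat h\|_\gamma^2\le\|h_2\|_\gamma^2-\eta^2$. Both norms are at most $1/2$, and therefore

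$$\eta^2\le\|h_2\|_\gamma-\|\widehat h\|_\gamma\le\|\Pi_{2^I}(h_0-\widehat h)\|_\gamma\le2^{Is}\|\widehat h-h_0\|_0.$$

The result follows because $2^{-Is}\asymp\Delta^{s/(s+\alpha)}$ and $\eta\asymp1/\log n$. *Q.E.D.*

## References

*Adaptive Hypothesis Testing for Nonparametric Quantile IV Models with Many Endogenous Regressors*. Preprint, arXiv:2612.48573.

Barbour, A. and P. Hall (1984). On the Rate of Poisson Convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* **95**, 473–480.

Birgé, L. and P. Massart (1993). Rates of Convergence for Minimum Contrast Estimators. *Probability Theory and Related Fields* **97**, 113–150.

Birman, M. and M. Solomjak (1967). Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2**, 295–317.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

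Cai, T. and M. Low (2011). Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional. *Annals of Statistics* **39**, 1012–1041.

Chen, X., V. Chernozhukov, S. Lee and W. Newey (2014). Local Identification of Nonparametric and Semiparametric Models. *Econometrica* **82**, 785–809.

Chen, X. and D. Pouzo (2008). Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Moments. Cowles Foundation Discussion Paper No. 1650.

Chen, X. and D. Pouzo (2012). Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals. *Econometrica* **80**, 277–321.

Chen, X. and M. Reiss (2011). On Rate Optimality for Ill-Posed Inverse Problems in Econometrics. *Econometric Theory* **27**, 497–521.

Chernozhukov, V. and C. Hansen (2005). An IV Model of Quantile Treatment Effects. *Econometrica* **73**, 245–261.

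Chernozhukov, V., G. Imbens and W. Newey (2007). Instrumental Variable Estimation of Nonseparable Models. *Journal of Econometrics* **139**, 4–14.

Dudley, R. (1982). Empirical and Poisson Processes on Classes of Sets or Functions Too Large for Central Limit Theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **61**, 355–368.

Hall, P. and J. Horowitz (2005). Nonparametric Methods for Inference in the Presence of Instrumental Variables. *Annals of Statistics* **33**, 2904–2929.

Horowitz, J. (1998). Bootstrap Methods for Median Regression Models. *Econometrica* **66**, 1327–1351.

Horowitz, J. and S. Lee (2007). Nonparametric Instrumental Variables Estimation of a Quantile Regression Model. *Econometrica* **75**, 1191–1208.

Kaplan, D. and Y. Sun (2017). Smoothed Estimating Equations for Instrumental Variables Quantile Regression. *Econometric Theory* **33**, 105–157.

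Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields* **113**, 221–253.

Ossiander, M. (1987). A Central Limit Theorem under Metric Entropy with $L_2$ Bracketing. *Annals of Probability* **15**, 897–919.

Ritov, Y. and P. Bickel (1990). Achieving Information Bounds in Non and Semiparametric Models. *Annals of Statistics* **18**, 925–938.
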